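# What Must a Noisy Recurrent State Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuum of predictive states cannot be recovered exactly from a noisy hidden vector. We determine how much must be lost. Consider any continuous noisy representation of a $k$-sphere of states that carries at most $B$ nats. Under some mean-zero prior, it retains at most a fraction $1-e^{-2B/k}$ of the information about **every** future test. A Gaussian channel shows that $k$ cannot be replaced by any larger number.

This inequality shows how far the hidden-dimension bound $d=\Omega(k\log(1/\delta))$ of Zhang and Xu extends without their covering-number hypothesis. We assume only that opposite points of the sphere are at predictive distance one. The bound then holds for distortion $\delta\le1/\log^2k$, and $d=\Omega(k)$ holds for $\delta\le1/\log k$, under bounded or Gaussian noise. The second threshold is optimal up to a factor $O(\log\log\log k)$. The corresponding threshold from known systolic inequalities is of order $1/k$.

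## 1 Introduction

A recurrent model stores its predictive state in $d$ noisy units. Finitely many states can be stored without loss, because their codewords can be kept apart. For a continuum this fails. One might still hope that a good nonlinear code confines the damage, so that under any prior some feature of the future survives almost intact.

Zhang and Xu [1] rule out exact decoding of a continuum and bound approximate codes by packing. They obtain $d=\Omega(k\log(1/\delta))$ when the predictive covering number is proportional to $\delta^{-k}$. The first result does not quantify the loss. The second has a constant that depends on the system, so it does not say at what accuracy $k$ predictive dimensions begin to cost $k$ units.

We address both questions. The contributions are:

- an optimal bound on the fraction of predictive information that a noisy continuum retains;
- a lower bound on hidden dimension with absolute constants, valid for every predictive metric and noise law; and
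- smooth systems showing that the accuracy $1/\log k$, at which this bound becomes linear in $k$, is nearly optimal.

## 2 The Geometry of Forced Forgetting

As in [1], a predictive state $s\in\mathcal S$ is identified with its vector $\Phi(s)=(\phi_w(s))_w$ of expected test outcomes in $[0,1]$. The predictive distance is $d_\infty(s,s')=\|\Phi(s)-\Phi(s')\|_\infty$. We consider a continuous family $(s_x)$ of states indexed by the unit sphere $S^k\subset\mathbb R^{k+1}$. Logarithms are natural.

A *channel* assigns to each $x\in S^k$ the law $Q_x$ of an output $V$, with $Q_x(A)$ continuous in $x$ for every measurable $A$. Its *capacity* is the supremum of $I(X;V)$ over priors for $X$. It is *symmetric* if a measurable involution of the output space carries $Q_x$ to $Q_{-x}$. A prior is symmetric if it is invariant under $x\mapsto-x$.

A *test* is a second channel, whose output $Z$ is independent of $V$ given $X$. The outcome of a binary future experiment is an example.

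**Definition (Retention).** The retention $\eta(\nu)$ of a channel under a prior $\nu$ is the least $\eta\ge0$ such that
$$I(V;Z)\le\eta\,I(X;Z)$$
for every test with $I(X;Z)<\infty$.

Mutual information is a supremum over finite quantizations, so tests with finitely many outcomes suffice.

**Theorem 1 (Forced forgetting).** *Let $k\ge1$, and let a channel on $S^k$ have capacity at most $B$.*

*(a) Some prior $\nu$ with $\mathbb E_\nu X=0$ satisfies*
$$\eta(\nu)\le1-e^{-2B/k}.$$

*(b) If the channel is symmetric, $\nu$ can be chosen symmetric.*

The proof is in Appendices A.1 and A.2. It builds a region of priors that contains the point masses and on which the inequality approximately holds for a given test. A barrier function shows that this region has no homology in high degrees, which forces it to contain a mean-zero prior. A parameter sphere handles all tests together, and taking products removes a loss of two dimensions.

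For example, a continuous encoder into $[-R,R]^d$, followed by independent Gaussian noise of variance $\sigma^2$, has capacity at most $\frac d2\log(1+R^2/\sigma^2)$. Under one mean-zero prior, it therefore loses at least the fraction
$$(1+R^2/\sigma^2)^{-d/k}$$
of the information about every test.

### 2.1 The Gaussian Boundary

A linear code with Gaussian noise shows that Theorem 1 is essentially exact.

**Proposition 2 (Optimality).** *For every $k\ge1$ and $B>0$, there is a symmetric channel of capacity at most $B$ with*
$$\eta(\nu)\ge1-e^{-2B/(k+1)}$$
*for every mean-zero prior. Moreover, both parts of Theorem 1 become false if $k$ in the exponent is replaced by any real $k'>k$.*

*Proof.* Let $V=X+\sigma G$, with $G$ standard Gaussian in $\mathbb R^{k+1}$. For a mean-zero prior, some coordinate $X^i$ has variance $v\ge1/(k+1)$. Use the binary test with success probability $\frac12+tX^i$. Then $I(X;Z)=2t^2v+O(t^4)$. Pinsker's inequality and comparison with the best linear predictor give
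$$I(V;Z)\ge2t^2\operatorname{Var}\big(\mathbb E[X^i\mid V]\big)\ge\frac{2t^2v^2}{v+\sigma^2}.$$
Letting $t\to0$ yields
$$\eta(\nu)\ge\frac1{1+(k+1)\sigma^2}.\tag{1}$$
The capacity is at most $\frac{k+1}2\log\big(1+\frac1{(k+1)\sigma^2}\big)$. Choosing $\sigma$ to make this equal to $B$ proves the first claim.

For small $\sigma$, cover $S^k$ by $O_k(\sigma^{-k})$ balls of radius $\sigma$. Given a ball containing $X$, the output carries at most $1/2$ nat. So we may take $B=k\log(1/\sigma)+O_k(1)$. Now (1) gives $1-\eta(\nu)=O_k(e^{-2B/k})$, which is less than $e^{-2B/k'}$ for small $\sigma$. ∎

## 3 Hidden Dimension and Audit Cost at Finite Accuracy

Call the family $(s_x)$ a *$\Delta$-separated $k$-sphere* if $d_\infty(s_x,s_{-x})\ge\Delta>0$ for all $x$. This is our only assumption on the predictive geometry.

A *code* assigns a random output $V$ to each state and decodes it to a prediction vector $C(V)$. The assignment need not be continuous, and decoding errors are assumed measurable. The code has *distortion* $\delta$ if $\mathbb E\|C(V)-\Phi(s)\|_\infty\le\delta$ for each state $s$. It has *budget* $B$ if state and output share at most $B$ nats under every finitely supported prior.

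For an encoder into $[-R,R]^d$, Gaussian noise gives the budget stated above. In the model of [1], decoding must succeed under every perturbation of sup-norm at most $\epsilon<R$. One such perturbation rounds each unit to one of $\lceil R/\epsilon\rceil$ values, giving $B=d\log\lceil R/\epsilon\rceil$. At fixed normalized noise, a lower bound on $B$ is thus a lower bound on $d$.

### 3.1 A Bound for Every Predictive Metric

Given a channel and a prior $\nu$, form the Markov chain $X_0,V_1,X_1,V_2,\dots$. Here $X_0\sim\nu$, each $V_j$ is the channel output for $X_{j-1}$, and $X_j$ is drawn from the posterior given $V_j$. Every adjacent input–output pair has the same law.

For $1\le j<r$, the variable $V_r$ is a test of $X_j$. Its law is continuous because $x\mapsto\int f\,dQ_x$ is continuous for every bounded measurable $f$. Hence
$$I(X_{j-1};V_r)\le I(V_j;V_r)\le\eta(\nu)\,I(X_j;V_r).\tag{2}$$
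The chain therefore forgets its starting point quickly, while an accurate code forces it to move slowly.

**Theorem 3 (Universal dimension bound).** *Suppose $\mathcal S$ contains a $\Delta$-separated $k$-sphere. Let a code have budget $B$ and distortion $\delta\le\Delta/(4r)$, where $r\ge1$ is an integer. Then*
$$B\ge\frac1{16}\,k^{1-1/r}.$$
*If $r\ge2$, then also*
$$B\ge\frac k4\log\frac{r-1}{\log(4r^3k)}.$$

*Proof.* Fix $\gamma>0$. Using a symmetric partition of unity, round $x$ randomly to a point $\hat x$ of a finite symmetric net, so fine that $d_\infty(s_x,s_{\hat x})\le\gamma$. Output independent encodings $V=(V^+,V^-)$ of $s_{\hat x}$ and $s_{-\hat x}$. This is a symmetric channel of capacity at most $2B$.

Put $h=4B/k$ and take the prior from Theorem 1(b). Iterating (2) gives
$$I(X_0;V_r)\le2B(1-e^{-h})^{r-1}.$$

Consider
$$D=\min\{1,\ \|\Phi(s_{X_0})-C(V_r^+)\|_\infty/\Delta\}.$$
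The triangle inequality along the chain gives $\mathbb ED\le(2r-1)(\delta+\gamma)/\Delta$. Under the product of the laws of $X_0$ and $V_r$, the mean of $D$ is at least $1/2$. Indeed, the prior is symmetric, and the values of $D$ at $x$ and $-x$ sum to at least one.

The two means differ by at least $1/(4r)-O(\gamma)$. Apply Pinsker's inequality and let $\gamma\to0$ to obtain
$$h(1-e^{-h})^{r-1}\ge\frac1{4r^2k}.\tag{3}$$
The first bound follows from $1-e^{-h}\le h$ and $4r^2\le4^r$.

Inequality (3) also gives $(r-1)e^{-h}\le\log(4r^2kh)$. This proves the second bound when $h\le r$, and that bound is immediate when $h>r$. ∎

### 3.2 The Onset of the Linear Regime

The factor $k^{-1/r}$ reflects a real saving, which persists as $r$ grows with $k$.

**Theorem 4 (Codes below the threshold).** *There is an absolute constant $C_0$ with the following property. For every $k\ge1$ and $0<\delta\le1/2$, there is a system with finitely many smooth tests such that:*

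1. *the predictive map embeds $S^k$, with opposite states at distance one;*
2. *the state space is covered by $N$ sets of predictive diameter at most $\delta$, where*
$$\log N\le C_0\,k^{1-\delta/36}\log(1/\delta).$$

*Consequently, $\lceil\log N/\log\lceil R/\epsilon\rceil\rceil$ hidden units achieve distortion $\delta$ under all perturbations of sup-norm at most $\epsilon<R$.*

Appendix A.3 gives the construction. Let $B^*(k,\delta)$ be the infimum of budgets over all systems containing a $1$-separated $k$-sphere and all codes of distortion $\delta$.

**Corollary 5 (Accuracy regimes).** *For $k\ge2$ and $0<\delta\le1/4$,*
$$\tfrac1{16}k^{1-8\delta}\le B^*(k,\delta)\le C_0\,k^{1-\delta/36}\log(1/\delta).$$
*Moreover, the following hold with absolute constants.*

| Distortion | Least budget |
|---|---|
| $\delta\le1/\log^2k$ | $\Theta(k\log(1/\delta))$ |
| $\delta\le1/\log k$ | $\Omega(k)$ |
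| $\delta\ge72\log\log\log k/\log k$, with $k\to\infty$ | $o(k)$ |

*Proof.* Use Theorem 4, and Theorem 3 with $r=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$. This gives the display and the second row.

In the first row, $\log k\le\sqrt{8r}$. The second bound of Theorem 3 is then $\Omega(k\log r)$ for large $r$. When $r$ is bounded, so is $k$, and the first bound suffices.

In the last row, $k^{-\delta/36}\le(\log\log k)^{-2}$ and $\log(1/\delta)\le\log\log k$. ∎

These bounds also govern the audits of [1]. A $\delta$-net of $N$ anchors is a code of budget $\log N$ for the audit metric. On any domain containing a $\Delta$-separated $k$-sphere, the number of anchors is therefore exponential in $k$ once $\delta\le\Delta/(4\lceil\log k\rceil)$.

## 4 Discussion and Related Work

Retention is the strong data-processing coefficient studied by Ahlswede and Gács [2] and by Erkip and Cover [3]. Its Gaussian value is classical. Anantharam, Gohari, Kamath and Nair [4] distinguish it from maximal correlation, which controls a local Hessian condition. We use that Hessian connection. Theorem 1 adds that topology alone supplies a prior at which the Gaussian bound holds.

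The closest lower bounds concern triangulations of $\mathbb{RP}^k$. The *edge-systole* $g$ is the length of a shortest noncontractible edge loop, and it plays the role of $\Delta/\delta$. Avvakumov, Balitskiy, Hubard and Karasev [5] prove that at least $\binom{k+\lfloor g/2\rfloor}{k}$ vertices are needed. This is exponential in $k$ only when $g=\Omega(k)$. Theorem 1 reduces that requirement to $g=\Omega(\log k)$.

**Corollary 6 (Systolic form).** *A triangulation of $\mathbb{RP}^k$, $k\ge2$, with $v$ vertices and edge-systole $g$ satisfies*
$$\log(2v)\ge\tfrac12\,k^{1-1/\lceil g/2\rceil}.$$

*Proof.* Lift the triangulation to $S^k$ and output a vertex drawn according to barycentric coordinates. This symmetric channel has capacity at most $B=\log(2v)$. Take the prior of Theorem 1(b), and put $r=\lceil g/2\rceil$.

Successive outputs of the chain are equal or adjacent, and $2(r-1)<g$. So $V_1$ and the pair $\{\pm V_r\}$ determine $V_r$. By symmetry and (2),
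$$\log2\le I(V_1;V_r)\le B(2B/k)^{r-1}.$$
Rearrange, using $2\log2>1$. ∎

The bounds of [5] remain stronger for very large $g$. Without a systole requirement, Adiprasito, Avvakumov and Karasev [6] construct triangulations with $\exp(O(\sqrt k\log k))$ vertices. Their example suggested Theorem 4, although our construction differs.

Frick, Hosseini and Vasileuski [7] asked for a bound on topological index by a product of two logarithms, and G. Zhang [8] proves such a bound. An $\exp(\Omega(\sqrt k))$ vertex bound appears in [9], which we cite from memory. It corresponds to $g=3$ above. The idea of bounding a Morse index by a trace estimate comes from that work, and the passage from index to homology follows Andreotti and Frankel [10].

In Hilbert space, Cohen, DeVore, Petrova and Wojtaszczyk [11] obtain continuous codes whose dimension is proportional to metric entropy, with a constant loss in accuracy. Predictive metrics are sup-norms, and Theorem 4 shows that they behave differently. By Borsuk–Ulam, a continuous encoder for that system needs $k+1$ units for any distortion below $1/2$.

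Two limitations remain. The prior in Theorem 1 depends on the channel and need not be the one a given task produces. Also, Corollary 5 leaves open the constant in the exponent and the triple-logarithmic window at the threshold.

## 5 Conclusion

A noisy representation of a $k$-dimensional predictive continuum must, under some balanced prior, lose a fraction $e^{-2B/k}$ of the information about every test. This makes hidden dimension linear in predictive dimension at accuracy $1/\log k$, whatever the predictive metric. At slightly coarser accuracy, a sublinear number of units can suffice.

## Impact Statement

These results are theoretical. They give necessary resources for state compression and auditing, and do not certify any particular model.

## Appendix A: Proofs and Technical Details

Homology and cohomology have coefficients in $\mathbb F_2$. We use two standard facts.

**Morse fact** [12]. Let $F$ be smooth, proper and bounded below on a manifold $E$ without boundary. Suppose that at each critical point its Hessian is positive definite on a subspace of codimension less than $a$. Then $H_j(E)=0$ for $j\ge a$. Indeed, on each regular sublevel set, a sufficiently small Morse perturbation has all indices below $a$.

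**Smith fact** [13, Chapter III, §3]. Let $G=(\mathbb Z/2)^m$ act simplicially on a finite-dimensional complex $E$. If $H_j(E)=0$ for all $j\ge a$, then the same holds for $E/G$. For one involution $\tau$, after subdivision, use downward induction in the exact sequence
$$H_{j+1}(E/\tau,E^\tau)\to H_j(E/\tau,E^\tau)\oplus H_j(E^\tau)\to H_j(E).$$
Then take the quotients one factor at a time.

### A.1 A barrier of small index

Fix an integer $n\ge1$ and $\varepsilon>0$, and put $\kappa=n/2$. Let $X\to Y$ and $X\to Z$ be conditionally independent channels with finite outputs and strictly positive probabilities. For a prior $\nu$, define
$$\alpha=1-e^{-(I(X;Y)+\varepsilon)/\kappa},\qquad \beta=\frac{I(X;Z)+\varepsilon}{\kappa},\qquad D=\kappa\alpha\beta-I(Y;Z).$$
On pairs of functions, each taken modulo constants, define the quadratic form
$$M(f,g)=\alpha\operatorname{Var}f(Y)+\beta\operatorname{Var}g(Z)-2\operatorname{Cov}(f(Y),g(Z)).$$
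Call $\nu$ *admissible* if $M\succ0$ and $D>0$. Point masses are admissible, since they make $Y$ and $Z$ independent. Determinants are taken in a fixed basis.

**Lemma 7.** *Let $X$ range over a finite set. At every admissible prior of full support, the Hessian of $-\log\det M-\log D$ is positive semidefinite on a subspace of codimension at most $n+1$.*

*Proof.* Let $\mu$ be the law of $(Y,Z)$, with marginals $p$ and $q$. All three are linear in $\nu$. Dots denote derivatives along a line of priors. Put $u=\dot p/p\in L^2(p)$ and $v=\dot q/q\in L^2(q)$. Both have mean zero.

Impose the two linear conditions $\dot\alpha=\dot\beta=0$. Each of $I(X;Y)$ and $I(X;Z)$ is an output entropy minus a linear function of $\nu$. Therefore
$$\ddot\alpha=-(1-\alpha)\|u\|^2/\kappa,\qquad\ddot\beta=-\|v\|^2/\kappa.\tag{4}$$

*The information term.* We have
$$\ddot I(Y;Z)=\sum\dot\mu^2/\mu-\|u\|^2-\|v\|^2.$$
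For any function $\psi$, we have $\sum\dot\mu^2/\mu\ge2\sum\dot\mu\psi-\sum\mu\psi^2$. Taking $\psi(y,z)=u(y)+(1-\alpha)v(z)$ gives
$$\ddot I(Y;Z)\ge-\alpha^2\|v\|^2-2(1-\alpha)\,\mathbb E[u(Y)v(Z)].$$
Positivity of $M$ implies
$$2\,\mathbb E[uv]\le2\sqrt{\alpha\beta}\,\|u\|\|v\|\le\beta\|u\|^2+\alpha\|v\|^2.$$
Hence
$$\ddot I(Y;Z)\ge-(1-\alpha)\beta\|u\|^2-\alpha\|v\|^2.$$
By (4), the right side is the second derivative of $\kappa\alpha\beta$. So $\ddot D\le0$, and $-\log D$ has nonnegative second derivative.

*The determinant term.* The second derivative of $-\log\det M$ is
$$\operatorname{tr}\big((M^{-1}\dot M)^2\big)-\operatorname{tr}(M^{-1}\ddot M)\ge-\operatorname{tr}(M^{-1}\ddot M),$$
where
$$\ddot M(f,g)=\ddot\alpha\operatorname{Var}f+\ddot\beta\operatorname{Var}g-2\alpha\langle u,f\rangle^2-2\beta\langle v,g\rangle^2+4\langle u,f\rangle\langle v,g\rangle.$$

At the given prior, take a singular value decomposition of the covariance between the mean-zero subspaces of $L^2(p)$ and $L^2(q)$. Write $\rho_i$ for the singular values and $u_i,v_i$ for the corresponding coordinates. Then $\rho_i^2<\alpha\beta$, and $M^{-1}$ has blocks
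$$\lambda_i\begin{pmatrix}\beta&\rho_i\\ \rho_i&\alpha\end{pmatrix},\qquad\lambda_i=\frac1{\alpha\beta-\rho_i^2}.$$
Any unpaired coordinates give positive diagonal entries. Put $\Lambda=\sum_i\lambda_i$. Dropping nonnegative terms,
$$-\operatorname{tr}(M^{-1}\ddot M)\ge\sum_i\Big[\frac{2\Lambda}n\big((1-\alpha)\beta u_i^2+\alpha v_i^2\big)+2\alpha\beta\lambda_iu_i^2-4\rho_i\lambda_iu_iv_i\Big].$$

If $\lambda_i\le\Lambda/n$, the bracket is at least
$$2\lambda_i(\beta u_i^2+\alpha v_i^2-2\rho_iu_iv_i)\ge0.$$
At most $n-1$ indices have $\lambda_i>\Lambda/n$. For these, impose $v_i=0$, which makes the bracket nonnegative. In total we have imposed at most $n+1$ linear conditions. ∎

### A.2 Proof of Theorem 1

We prove both parts together. In case (a), let $\Gamma$ be the trivial group and call a prior *balanced* if it has mean zero. In case (b), let $\Gamma=\{\pm1\}$ and call a prior balanced if it is symmetric. Balanced priors form a weakly compact set.

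Put $\eta_0=1-e^{-2B/k}$. Suppose that $\eta(\nu)>\eta_0$ for every balanced $\nu$.

**Step 1: finitely many tests.** Each balanced prior has a finite-output test $Z$ and a finite quantization $Y$ of $V$ with $I(Y;Z)>\eta_0I(X;Z)$.

In case (b), refine the quantization so that the involution permutes its cells. Then replace the test by one that draws a fair sign $\zeta$, applies the original test to $\zeta X$, and reports both. The new test is a symmetric channel. Under a symmetric prior, this replacement changes neither information.

The strict inequality is an open condition on the prior. By compactness, finitely many tests $Z_1,\dots,Z_J$ and one common refinement $Y$ serve all balanced priors. Replace each output by a uniform one with small probability, so that all probabilities become positive. We obtain $\eta_1>\eta_0$ and $\varepsilon>0$ such that the continuous functions
$$e_j(\nu)=I(Y;Z_j)-\eta_1I(X;Z_j)$$
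are $\Gamma$-invariant and satisfy
$$\max_je_j(\nu)>2\varepsilon\quad\text{for every balanced }\nu.\tag{5}$$
The channel $X\to Y$ still has capacity at most $B$.

**Step 2: products and a sphere of tests.** Choose $m\ge3$ so large that, with $n=mk-2$,
$$1-e^{-2(mB+\varepsilon)/n}\le\eta_1.$$
From now on, $X\in(S^k)^m$ has a prior $\nu$ with marginals $\nu_i$. Obtain $Y=(Y_1,\dots,Y_m)$ by using the channel independently on each component. Then $I(X;Y)\le mB$, so $\alpha\le\eta_1$ in the notation of A.1.

Put $\ell=mJ-1$. For $\theta=(\theta_{ij})\in S^\ell$, define positive weights
$$w_{ij}(\theta)=(1-\gamma)\theta_{ij}^2+\gamma/(mJ).$$
The test $Z^\theta$ draws $(i,j)$ with these weights, applies $Z_j$ to $X_i$, and reports $(i,j)$ and the outcome. If $\nu$ is admissible for $(Y,Z^\theta)$, then $D>0$ gives
$$\sum_{i,j}w_{ij}(\theta)\,e_j(\nu_i)\le I(Y;Z^\theta)-\eta_1I(X;Z^\theta)<\varepsilon.\tag{6}$$

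Let $\vartheta(\nu)\in S^\ell$ be the unit vector proportional to $(\exp(Ke_j(\nu_i)))_{ij}$. Choose $K$ large and $\gamma>0$ small. Then, uniformly in $\nu$, the left side of (6) at $\theta=\vartheta(\nu)$ exceeds $\max_{i,j}e_j(\nu_i)-\varepsilon$. Together with (5), this proves:

$(*)$ If $\nu$ is admissible for $\theta=\vartheta(\nu)$, then no marginal of $\nu$ is balanced.

**Step 3: vanishing homology.** By continuity and compactness, every prior sufficiently close to a point mass is admissible for every $\theta$.

Choose a fine, finite, symmetric net $P\subset S^k$. A symmetric partition of unity, mixed with a little of the uniform law on $P$, gives a continuous equivariant map $x\mapsto b_x$ into priors of full support on $P$. We choose it so that the mean of $b_x$ is within $1/2$ of $x$, and every product $b_{x_1}\otimes\dots\otimes b_{x_m}$ is admissible for every $\theta$.

Let $E$ be the set of pairs $(\theta,\nu)$ such that $\nu$ has full support on $P^m$ and is admissible for $\theta$. On this open manifold, define
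$$F=-\log\det M-\log D-\sum_{x\in P^m}\log\nu(x).$$
Both $M$ and $D$ extend continuously to the product of $S^\ell$ with the closed simplex. Thus each term is bounded below, and $F$ is proper.

The last term is strictly convex in $\nu$. By Lemma 7, after also fixing $\theta$, the Hessian is positive definite on a subspace of codimension at most $\ell+n+1=\ell+mk-1$.

The group $G=\Gamma^m$ acts on priors by reflecting components and fixes $\theta$. It only relabels the outputs $Y$ and $Z^\theta$, so it preserves $E$. As an invariant open subset of a compact polyhedron with simplicial action, $E$ has an invariant triangulation. The Morse and Smith facts give
$$H^{\ell+mk}(E/G)=0.\tag{7}$$

**Step 4: a nonzero class.** By $(*)$, $E$ is covered by the invariant open sets
$$A=\{\text{no marginal of }\nu\text{ is balanced}\},\qquad A'=\{\theta\ne\vartheta(\nu)\}.$$

Let $O$ be the set of unbalanced priors on $P$. Some class in $H^k(O/\Gamma)$ pulls back under $b$ to the top class of $S^k/\Gamma$:

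- In case (a), pull back the generator of $H^k(S^k)$ by the direction of the mean. The composite of this map with $b$ is homotopic to the identity.
- In case (b), $O\to O/\Gamma$ is a double cover. Take the $k$th power of its characteristic class. Under $b$, the cover pulls back to $S^k\to\mathbb{RP}^k$.

Multiplying over the $m$ marginals gives a class $c\in H^{mk}(A/G)$.

Next, pull back the Thom class of the diagonal in $S^\ell\times S^\ell$ by $(\theta,\nu)\mapsto(\theta,\vartheta(\nu))$. This gives $\xi\in H^\ell(E/G,A'/G)$. By excision,
$$\xi\smile c\in H^{\ell+mk}\big(A/G,(A\cap A')/G\big)\cong H^{\ell+mk}(E/G,A'/G).$$
Let $z$ be its image in $H^{\ell+mk}(E/G)$. Pull $z$ back along
$$S^\ell\times(S^k/\Gamma)^m\to A/G,\qquad(\theta,x)\mapsto(\theta,\ b_{x_1}\otimes\dots\otimes b_{x_m}).$$

The map $\vartheta$ takes values in the positive orthant, so it is null-homotopic. Hence $\xi$ pulls back to the top class of $S^\ell$. The class $c$ pulls back to the top class of $(S^k/\Gamma)^m$. Their product is nonzero, so $z\ne0$. This contradicts (7). ∎

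### A.3 Proof of Theorem 4

Put $n=k+1$, $r=\lceil1/\delta\rceil+1$, $h=1/(5r^2)$ and $q=\lfloor n^{1/(9r)}\rfloor$. Identify $S^k$ radially with $\{x\in\mathbb R^n:\|x\|_\infty=1\}$.

We first cover the sphere by $N$ closed cells, with
$$\log N=O\big(n^{1-1/(18r)}\log r\big),\tag{8}$$
so that no chain of at most $r$ successively intersecting cells joins a point to its opposite.

If $q=1$, use cubes of side $h$. Then $\log N\le n\log(10r^2)$, which satisfies (8) because $n^{1/(9r)}<2$. Assume from now on that $q\ge2$.

**Step 1: a library of coordinate sets.** Put $u=2q^{r+1}$ and $L=4r^2u$. Choose $S_1,\dots,S_L\subseteq[n]$ by including each element independently with probability $1/q$. Write $S_T=\bigcap_{l\in T}S_l$.

Fix $u$ disjoint nonempty sets $T\subseteq[L]$, each of size at most $r$. A coordinate lies in none of their sets $S_T$ with probability at most $(1-q^{-r})^u\le1/(2q)$. By Hoeffding's inequality, the probability that at least $n/q$ coordinates do so is at most $e^{-n/(2q^2)}$. The same bound holds for each event $|S_l|>2n/q$.

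There are at most $(L+1)^{ru}+L\le2e^{ruL}$ events. From $r\le q^{r-1}$ and $u\le q^{r+2}$ we get
$$L\le q^{3r+2}\le n/q,\qquad ruL\le q^{5r+3},\qquad \frac n{2q^2}\ge q^{9r-3}\ge4q^{5r+3}.$$
So we can fix a library for which none of the events occurs.

Given $A\subseteq[n]$ with $|A|\ge n/q$, take a maximal disjoint family of nonempty sets $T$ with $|T|\le r$ and $S_T\cap A=\varnothing$. It has fewer than $u$ members. Its union $W(A)$ has size at most $L/(4r)$ and meets every such $T$.

**Step 2: continuous penalties.** Put $n_0=\lceil n/q\rceil$, and let $t(x)$ be the $n_0$th largest value of $|x_i|$.

For each $y$ with $t(y)\ge1/2$, let $A_y=\{i:|y_i|\ge1/2\}$. Assign the indicator vector of $W(A_y)$ to the open ball $\|x-y\|_\infty<1/6$. Assign the zero vector to the open set $\{t<1/2\}$. A partition of unity combines these into a continuous map $c:S^k\to[0,1]^L$ with $\sum_lc_l(x)\le L/(4r)$.

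Suppose $t(x)\ge1/2$, $1\le|T|\le r$ and $\sum_{l\in T}c_l(x)<1$. Then $T$ misses $W(A_y)$ for some ball containing $x$, so $S_T$ meets $A_y$. Thus
$$|x_i|>1/3\quad\text{for some }i\in S_T.\tag{9}$$

**Step 3: the cells.** A cell is specified by:

- an index $l\in[L]$ and a set $K\subseteq[n]$ of size $n_0$;
- a closed grid interval of length $h$ for each $x_i$ with $i\in S_l\cup K$, and for each coordinate of $c(x)$.

It consists of the points whose values lie in these intervals and which satisfy
$$c_l(x)\le\frac1{4r},\qquad\min_{i\in K}|x_i|\ge\max_{i\notin K}|x_i|.$$
These closed sets cover the sphere. Their number is at most $L\binom n{n_0}(10r^2)^{5n/q}$. Hence
$$\log N=O\big((n/q)\log(qr)\big)=O\big(nq^{-1/2}\log r\big),$$
which gives (8). Within a cell, $t$ varies by at most $h$.

Let $x^0,\dots,x^r$ be points with each consecutive pair in a common cell. Note that $rh\le1/10$.

Suppose first that $t(x^0)<1/2$. Then $t(x^j)<3/5$ throughout. Choose $i$ with $|x^0_i|=1$. Inductively $|x^j_i-x^0_i|\le jh$, because $|x_i^j|\ge9/10>t(x^j)$ forces $i$ into the set $K$ of the next cell.

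Suppose instead that $t(x^0)\ge1/2$. Let $T$ be the set of library indices of the $r$ cells. Then
$$\sum_{l\in T}c_l(x^0)\le r\Big(\frac1{4r}+rh\Big)<1.$$
By (9), some coordinate with $|x_i^0|>1/3$ is recorded in every cell of the chain. It moves by at most $1/10$.

In both cases a nonzero coordinate keeps its sign, so $x^r\ne-x^0$.

**Step 4: the predictive system.** Measure distance between nonempty cells in their intersection graph. For each cell $U$ and $0\le j\le r-2$, choose a smooth function $\chi_{U,j}:S^k\to[0,1]$ that is zero on cells within distance $j$ of $U$ and one on cells at distance at least $j+2$. This is possible because those two unions are disjoint and closed. Put
$$\phi_U=\frac1{r-1}\sum_{j=0}^{r-2}\chi_{U,j}.$$

On any cell, at most one summand varies. So $\phi_U$ varies there by at most $1/(r-1)\le\delta$. If $x\in U$, every cell containing $-x$ is at distance at least $r$ from $U$. Thus $\phi_U(x)=0$ and $\phi_U(-x)=1$.

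Add the tests $(1+\delta x_i)/2$, using the coordinates of the round sphere. They vary by at most $\delta$ and make the predictive map a smooth embedding. The system holds $x$ fixed and answers each test with a Bernoulli outcome of the stated mean. Since $r\le2/\delta$, inequality (8) gives the claimed bound on $N$.

Finally, $[-R,R]$ contains $\lceil R/\epsilon\rceil$ levels spaced more than $2\epsilon$ apart. Write the index of a cell containing $x$ using these levels, and decode it to a fixed state in that cell. ∎
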